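# Optimal-order gaps between dependent sensitivity indices and Shapley effects for linear models with log-concave inputs: lower-bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The main and total dependent sensitivity indices (DSIs) bracket the variance-based Shapley effects, with equality for linear models and Gaussian inputs. This study determines how far the bracket can open when the model stays linear and the law of the $d$ inputs is within relative entropy $H\le 1$ of a Gaussian law. The inputs have a positive density, and DSIs are computed with the Rosenblatt dependency models. Each bracket then has width at most $2H$. For every large $d$, we construct a uniformly log-concave law that attains this order for all the inputs at once: for $f(\mathbf x)=x_1$, each of $X_2,\dots,X_d$ has Shapley effect zero and total DSI at least $cH$, with $c>0$ an absolute constant. Consequently, the best gradient-based bound on the sum of the total DSIs for uniformly log-concave inputs is worse than in the Gaussian or independent case by a factor of order $d$. An explicit log-concave test case shows that both sides of the bracket can lose polynomial factors.

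## 1. Introduction

Screening the inputs of a model $f:\mathbb R^d\to\mathbb R$ means discarding those for which an upper-bound of importance is small. For independent inputs, Sobol' indices and Shapley effects satisfy $S_j\le Sh_j\le S_{T_j}$ [2], and Poincaré inequalities bound $S_{T_j}$ by derivatives [4]. In particular, if the density is $e^{-\Phi}$ with $\Phi(\mathbf x)-|\mathbf x|^2/2$ convex, then
$$
\Sigma\sum_{j=1}^d S_{T_j}\le \mathbb E|\nabla f(\mathbf X)|^2,\qquad \Sigma:=\mathbb V[f(\mathbf X)].\tag{1}
$$
Thus the gradient controls the number of inputs that pass a given threshold, whatever the dimension.

For dependent inputs, one may keep Shapley effects [3], or apply Sobol' indices after a Rosenblatt transform [5, 6]. The two approaches are compared in [7], and related in [8] for a linear Gaussian model. Lamboni's DSIs average the transformed indices over orderings of the inputs. He proved [1] that
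$$
DS_j\le Sh_j\le DS_{T_j},\tag{2}
$$
with equality for linear models and non-degenerate Gaussian inputs. He proposed screening Shapley effects by total DSIs and their derivative-based upper-bounds, and asked for sharper upper-bounds.

The value of such screening depends on how many total DSIs can be large while the Shapley effects are small. One such input is easy to produce, by letting it act only on the conditional variance of the output. One might expect log-concavity to prevent this from happening for many inputs at once. Indeed, by Caffarelli's contraction theorem [9], (1) remains true for dependent inputs if the Rosenblatt transform is replaced by optimal transport from a standard Gaussian vector. The closest negative result we know is that causal transport between Wiener spaces need not be a contraction [10]. It concerns uniform bounds on derivatives and gives no lower-bound on variance-based indices.

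In this paper, we show that uniform log-concavity improves the worst case by at most a constant factor, even for linear models and nearly Gaussian inputs. At relative entropy $H\le1$ from a Gaussian law, and for large $d$, the worst-case sum of the lower gaps in (2) is of order $H$, and that of the upper gaps is of order $dH$.

The upper-bounds follow quickly from Talagrand's inequality for triangular maps [11]. The main contribution is the matching example. It uses Smith's max-stable field [14] as a convex potential, together with a known transport inequality [12, 13]. Creating sensitivity with many random facets goes back to Nazarov's polytopes [15]; see also [16].

Section 2 recalls the indices, and Section 3 states the bounds and their consequences. Section 4 treats an explicit example, and Section 5 concludes.

## General notation

For $u\subseteq\{1,\dots,d\}$, write $\mathbf X_u:=(X_j,\ j\in u)$. The Euclidean norm is $|\cdot|$, the trace is $\mathrm{Tr}$, and $\preceq$ is the order on symmetric matrices. The standard normal distribution function is $F_0$, and $\mathrm{KL}(\mu\|\gamma):=\int\log(d\mu/d\gamma)\,d\mu$. Throughout, the inputs have a positive density on $\mathbb R^d$ and $0<\Sigma<\infty$.

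## 2. Formulation of dependent sensitivity indices

### 2.1. Equivalent representations and symmetric families

The inputs are treated as one group of dependent variables. Let $\mathbf Z=(Z_1,\dots,Z_d)$ be independent standard normal innovations. A permutation $\mathbf w$ defines the Rosenblatt dependency model (DM)
$$
X_{w_k}=F^{-1}_{w_k}\big(F_0(Z_{w_k})\mid X_{w_1},\dots,X_{w_{k-1}}\big),\qquad k=1,\dots,d,\tag{3}
$$
where $F^{-1}_{w_k}(\cdot\mid\cdot)$ is the conditional quantile function. The first $k$ inputs and the first $k$ innovations generate the same $\sigma$-field. Substituting (3) into $f$ gives the equivalent representation (ER) $f(\mathbf X)=g_{\mathbf w}(\mathbf Z)$.

A finite list $\mathcal P$ of permutations is a *symmetric family* if, for all $j$ and $u\not\ni j$, the set of predecessors of $j$ equals $u$ in a fraction $\frac1d\binom{d-1}{|u|}^{-1}$ of the list. Both the list of all permutations and the minimal symmetric model of [1] have this property. For a uniformly chosen $\mathbf w\in\mathcal P$, the position of each $j$ is uniform. Summing over the element in position $k$ shows that $\{w_1,\dots,w_k\}$ is a uniform $k$-subset.

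### 2.2. Dependent sensitivity indices

Let $\mathbf Z'$ be $\mathbf Z$ with $Z_j$ replaced by an independent copy $Z_j'$, and set
$$
\sigma^{fo}_{\mathbf w,j}:=\mathbb V\big[\mathbb E[g_{\mathbf w}(\mathbf Z)\mid Z_j]\big],\qquad
\sigma^{tot}_{\mathbf w,j}:=\tfrac12\,\mathbb E\big(g_{\mathbf w}(\mathbf Z)-g_{\mathbf w}(\mathbf Z')\big)^2 .
$$
The main and total DSIs are
$$
DS_j:=\frac1{|\mathcal P|\Sigma}\sum_{\mathbf w\in\mathcal P}\sigma^{fo}_{\mathbf w,j},\qquad
DS_{T_j}:=\frac1{|\mathcal P|\Sigma}\sum_{\mathbf w\in\mathcal P}\sigma^{tot}_{\mathbf w,j}.
$$
In [1], these terms are indexed by the predecessors of $j$ only. We keep $\mathbf w$ because $\sigma^{tot}_{\mathbf w,j}$ can also depend on the order of the successors. All our results hold for every symmetric family.

### 2.3. Variance-based Shapley effects

The Shapley effects are
$$
Sh_j:=\frac1{d\Sigma}\sum_{u\not\ni j}\binom{d-1}{|u|}^{-1}\Big(\mathbb V\big[\mathbb E[f(\mathbf X)\mid \mathbf X_{u\cup\{j\}}]\big]-\mathbb V\big[\mathbb E[f(\mathbf X)\mid \mathbf X_u]\big]\Big).
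$$
They sum to one. The two summed gaps in (2) are
$$
\Delta^-:=\sum_j(Sh_j-DS_j),\qquad \Delta^+:=\sum_j(DS_{T_j}-Sh_j).
$$

## 3. Main results

### 3.1. Upper-bounds of the gaps

We start with a quantitative form of the Gaussian equality case. It does not require log-concavity.

**Theorem 1.** *Let $f$ be linear. Assume that the law $\mu$ of $\mathbf X$ satisfies $\mathrm{KL}(\mu\|\gamma)\le H$ for a non-degenerate Gaussian law $\gamma$. Then*
$$
DS_{T_j}-DS_j\le 2H\quad\text{for all } j,\qquad \Delta^-\le 2H,\qquad \Delta^+\le 2(d-1)H .
$$

*Proof.* See Appendix A. $\square$

The factor $d-1$ allows for interactions that involve all the innovations. It cannot be replaced by $o(d)$, even for uniformly log-concave laws.

### 3.2. Lower-bounds of the gaps

**Theorem 2.** *There are absolute constants $c\in(0,1)$, $C$ and $d_0$ with the following property. For every $d\ge d_0$ and $H\in(0,1]$, there exist a Gaussian law $\gamma=\mathcal N(0,\Gamma)$ and a law $\mu$ with a positive density $p$ on $\mathbb R^d$ such that:*

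*(i) $\mathrm{KL}(\mu\|\gamma)\le H$;*

*(ii) $-\log p(\mathbf x)-\frac12\big(1-\frac{\sqrt H}{2}\big)\mathbf x^T\Gamma^{-1}\mathbf x$ is convex;*

*(iii) $(Cd)^{-1}I\preceq\Gamma\preceq 10I$, and the pairwise correlations under $\gamma$ are at most $C\sqrt{(\log d)/d}$ in absolute value;*

*(iv) for $f(\mathbf x)=x_1$, $\mathbf X\sim\mu$ and every symmetric family,*
$$
DS_j=Sh_j=0\quad\text{and}\quad DS_{T_j}\ge cH\qquad\text{for all } j=2,\dots,d,
$$
*and $Sh_1-DS_1\ge cH$.*

*In particular, $\Delta^-\ge cH$ and $\Delta^+\ge c(d-1)H$.*

*Proof.* See Appendix B. $\square$

A single law therefore attains all three bounds of Theorem 1 up to a constant. For this law, any upper-bound of the total DSIs, however sharp, retains all $d$ inputs at the threshold $cH$. Only one of these inputs has a non-zero Shapley effect.

In the construction, $X_2,\dots,X_d$ are noisy linear measurements of a factor $\xi$ of dimension about $d/2$. A maximum of affine functions approximates a quadratic function of $\xi$ and cuts the factor space into thin cells. Each cell carries a sign, which slightly changes the spread of $X_1$. Resampling one early innovation usually moves $\xi$ to another cell, and hence often changes that sign.

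### 3.3. Derivative-based upper-bounds of total indices

Let $\kappa_d$ be the smallest constant such that
$$
\Sigma\sum_{j=1}^dDS_{T_j}\le\kappa_d\,\mathbb E|\nabla f(\mathbf X)|^2
$$
for all $C^1$ models and all positive densities $e^{-\Phi}$ with $\Phi(\mathbf x)-|\mathbf x|^2/2$ convex. Restricted to independent inputs, the constant is one, by (1). It is also one for Gaussian inputs, by the Gaussian Poincaré inequality applied to each innovation.

**Corollary 1.** *For $d\ge d_0$, we have $cd/40\le\kappa_d\le d$. The lower-bound already holds for linear models.*

*Proof.* Each total DSI is at most one, and $\Sigma\le\mathbb E|\nabla f|^2$ by the Brascamp–Lieb inequality [17]. Conversely, take $H=1$ in Theorem 2. By (ii) and (iii), $\mathbf X/\sqrt{20}$ is admissible. For $f(\mathbf x)=x_1$, its total DSIs sum to at least $cd$. Its output variance is at least $1/40$ by (11) below. $\square$

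### 3.4. Choice of the ordering

One could try to avoid this loss by selecting a good ordering instead of averaging. However, a linear change of the inputs can make all orderings nearly equivalent.

**Lemma 1.** *Let $\mathbf W$ have a positive density on $\mathbb R^d$, with $0<\mathbb V[\beta^T\mathbf W]<\infty$. Let $S_k$ and $S_{T_k}$ be the Sobol' indices of the ER of $\beta^T\mathbf W$ in the order $1,\dots,d$. For $\delta>0$, define*
$$
X_j:=\sum_{k=1}^d(j\delta)^{k-1}W_k,\qquad j=1,\dots,d,
$$
*and let $f$ be the linear model with $f(\mathbf X)=\beta^T\mathbf W$. As $\delta\to0$, we have $\sigma^{fo}_{\mathbf w,w_k}/\Sigma\to S_k$ and $\sigma^{tot}_{\mathbf w,w_k}/\Sigma\to S_{T_k}$ for every $\mathbf w$ and $k$. Moreover, for every $j$,*
$$
DS_j\to\frac1d\sum_kS_k,\qquad Sh_j\to\frac1d,\qquad DS_{T_j}\to\frac1d\sum_kS_{T_k}.
$$

*Proof.* See Appendix C. $\square$

Recall that $\sum_j\sigma^{tot}_{\mathbf w,j}/\Sigma$ is the mean dimension of $g_{\mathbf w}$, that is, its variance-weighted average interaction order.

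**Corollary 2.** *For $d\ge d_0$ and $H\in(0,1]$, there are a linear model and a law satisfying (i) and (ii), for some positive definite $\Gamma$, such that all $d!$ ERs have mean dimension at least $cHd$.*

*Proof.* In Theorem 2, some ordering has mean dimension at least $1+c(d-1)H>cHd$. Let $\mathbf W$ list the inputs in that order, and apply Lemma 1 with a small $\delta$. Properties (i) and (ii) are preserved when the same invertible linear map is applied to $\mu$ and $\gamma$. $\square$

## 4. An analytical test case

The law in Theorem 2 comes from a random construction, and the constant $c$ given by the proof is extremely small. The following example has slower growth in $d$, but it is explicit.

Let $n=d-1$ be a power of two, and let $e_1,\dots,e_n\in\{\pm n^{-1/2}\}^n$ be an orthonormal Hadamard basis. For $\lambda>0$, set
$$
\psi(\xi):=\frac1\lambda\sum_{i=1}^n\cos\big(\sqrt\lambda\,\langle e_i,\xi\rangle\big).
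$$
Take $\mathbf W=(\xi,\psi(\xi)+L)$, where $\xi\sim\mathcal N(0,I_n)$ and $L$ is independent of $\xi$ with density $e^{-|y|}/2$. Since $-I\preceq\nabla^2\psi\preceq I$, the potential
$$
\tfrac12|\xi|^2+|y-\psi(\xi)|=\max_{\pm}\big\{\tfrac12|\xi|^2\pm(y-\psi(\xi))\big\}
$$
is convex. Lemma 1 with the output $W_d$ therefore gives a linear model with log-concave inputs.

The ER of $W_d$ is $\psi(Z_1,\dots,Z_n)$ plus a function of $Z_d$ with variance two. Put $r(s):=\lambda^{-2}e^{-\lambda}(\cosh s-1)$. The Gaussian characteristic function gives
$$
\mathbb V\big[\mathbb E[\psi(\xi)\mid\xi_u]\big]=\sum_{i,i'}r\Big(\lambda\sum_{k\in u}e_{ik}e_{i'k}\Big).
$$
Hence $\Sigma=2+nr(\lambda)$ and $\Sigma S_d=\Sigma S_{T_d}=2$. For $k\le n$,
$$
\Sigma S_k=n^2r(\lambda/n),\qquad
\Sigma S_{T_k}=nr(\lambda)-nr(\lambda-\lambda/n)-n(n-1)r(\lambda/n).
$$
Let $\delta\to0$, and then let $n\to\infty$ with $2\log n\le\lambda\le\sqrt n$. For every input,
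$$
\frac{DS_j}{Sh_j}\sim\frac{4\lambda^2}{n+4\lambda^2},\qquad
\frac{DS_{T_j}}{Sh_j}\sim\frac{n\lambda}{n+4\lambda^2}.
$$

| $\lambda$ | $DS_j/Sh_j$ | $DS_{T_j}/Sh_j$ |
|---|---|---|
| $2\log n$ | $16(\log n)^2/n$ | $2\log n$ |
| $n^{1/3}$ | $4n^{-1/3}$ | $n^{1/3}$ |
| $\sqrt n/2$ | $1/2$ | $\sqrt n/4$ |

*Table 1: Asymptotic ratios for three choices of $\lambda$.*

The second row shows that both sides of (2) can lose polynomial factors for all the inputs simultaneously. For $n=1024$ and $\lambda=8$, the two ratios tend to about $0.22$ and $6.6$ as $\delta\to0$.

## 5. Conclusion

Firstly, we have found the order of stability of the linear Gaussian equality in (2). For large $d$ and relative entropy $H\le1$, the worst-case summed gaps are of orders $H$ and $dH$, with or without uniform log-concavity.

Secondly, for uniformly log-concave inputs, the extension of (1) to total DSIs costs a factor of order $d$. Sharper upper-bounds of total DSIs cannot remove this loss, because it lies in the indices themselves.

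These results concern the DMs (3). Our construction uses a Gaussian law whose condition number is of order $d$, and it claims no upper-bound on the Hessian of the potential. We have not determined the order of $\Delta^+$ for well-conditioned potentials, nor the best value of $c$.

## Appendix A. Proof of Theorem 1

The following inequality is known; see [11] for Gaussian $p$, and [12, 13] for extensions. We include a proof that covers non-smooth potentials.

**Lemma 2.** *Let $p=e^{-\Phi}$ and $q$ be positive densities on $\mathbb R^N$. Assume that $\Phi$ is convex with at most quadratic growth, and that $q$ has finite second moments. Generate $A\sim p$ and $B\sim q$ by (3), with the same ordering and the same innovations. Then*
$$
\mathbb E\big[\Phi(B)-\Phi(A)-\langle\nabla\Phi(A),B-A\rangle\big]\le\mathrm{KL}(q\|p).
$$

*Proof.* Assume that the right-hand side is finite. We have $B=T(A)$, where $T$ is triangular and each $T_k$ is an increasing, locally absolutely continuous bijection in its last variable. Its Jacobian is $J=\prod_k\partial_kT_k=p/(q\circ T)$.

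For $0<s<1$, the map $T_s=(1-s)\mathrm{Id}+sT$ has the same structure. Its Jacobian satisfies $J_s\ge J^s$ by the arithmetic–geometric mean inequality. Successive one-dimensional changes of variables give $\mathbb E[p(T_s(A))J_s(A)/p(A)]=1$. Jensen's inequality then yields
$$
\frac{\mathbb E[\Phi(T_s(A))-\Phi(A)]}{s}\ge\mathbb E\log J(A)=-\mathbb E\Phi(A)-\mathbb E\log q(B).
$$
By convexity and the growth assumption, dominated convergence applies as $s\to0$. The left-hand side tends to $\mathbb E\langle\nabla\Phi(A),B-A\rangle$. The claim follows because $\mathrm{KL}(q\|p)=\mathbb E[\Phi(B)+\log q(B)]$. $\square$

To prove Theorem 1, let $\Gamma$ be the covariance of $\gamma$. Finite relative entropy implies that $\mu$ has finite second moments. Fix $\mathbf w$, and generate $\bar{\mathbf X}\sim\gamma$ and $\mathbf X\sim\mu$ from the same innovations. Lemma 2 gives
$$
\mathbb E\big[(\mathbf X-\bar{\mathbf X})^T\Gamma^{-1}(\mathbf X-\bar{\mathbf X})\big]\le2H.
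$$
Let $Y$ and $\bar Y$ be the centered versions of $f(\mathbf X)$ and $f(\bar{\mathbf X})$. By the Cauchy–Schwarz inequality, $\mathbb E(Y-\bar Y)^2\le2H\,\mathbb E\bar Y^2$. The squared sine of the angle between $Y$ and $\bar Y$ in $L^2$ is therefore at most $2H$. Hence $Y$ is within squared distance $2H\Sigma$ of a multiple of $\bar Y$.

Since $\bar Y$ is linear in $\mathbf Z$, the ANOVA variances $\Sigma_u$ of $g_{\mathbf w}$ satisfy $\sum_{|u|\ge2}\Sigma_u\le2H\Sigma$. This sum bounds $\sigma^{tot}_{\mathbf w,j}-\sigma^{fo}_{\mathbf w,j}$ and equals $\Sigma-\sum_j\sigma^{fo}_{\mathbf w,j}$. Also,
$$
\sum_j\sigma^{tot}_{\mathbf w,j}-\Sigma=\sum_{|u|\ge2}(|u|-1)\Sigma_u\le2(d-1)H\Sigma .
$$
Averaging over $\mathcal P$ completes the proof. $\square$

## Appendix B. Proof of Theorem 2

Throughout, $d$ is large. Set
$$
n=\lfloor d/2\rfloor,\quad k_1=\lfloor0.45d\rfloor,\quad k_2=\lceil0.55d\rceil,\quad t=e^{-20},\quad K=1000/t .
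$$
Fix absolute constants $b,\eta,\tau_0\in(0,1)$ so small that $K^2\tau_0\le1/2$ and
$$
10\sqrt{2b}+50\tau_0+11(5000\tau_0+2b)^{1/3}+11\big((K^2+13)\eta\big)^{1/3}\le0.01.\tag{4}
$$
Put $\varepsilon^2=\eta t^2/n$, $\tau=\tau_0\sqrt H$ and $a=\tau b$. Note that $a\le\tau\le\tau_0\le10^{-6}$.

### B.1. The Gaussian law

We choose $v_2,\dots,v_d\in\mathbb R^n$ with the properties below. Here $V$ is the matrix with these rows, $V_u$ is its submatrix with rows in $u\subseteq\{2,\dots,d\}$, and $C_1$ is an absolute constant.

- **(V1)** $V$ has operator norm at most $3$, $\frac12\le|v_j|^2\le2$, and $|\langle v_j,v_k\rangle|\le C_1\sqrt{(\log d)/d}$ for $j\ne k$.
- **(V2)** If $|u|<k_1$ and $j\notin u$, the distance from $v_j$ to the span of $(v_k)_{k\in u}$ is at least $t$.
- **(V3)** If $|u|\ge k_2$, then $\mathrm{Tr}[(V_u^TV_u)^{-1}]\le n/t^2$.

To see that they exist, take independent $\mathcal N(0,I_n/n)$ vectors. Standard Gaussian estimates [18] give (V1) with probability tending to one.

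The trace in (V3) is the sum, over the $n$ columns of $V_u$, of the inverse squared distance from that column to the span of the others. Thus (V2) and (V3) hold if each of at most $2d\,2^d$ chi-square variables is at least $t^2n$. Each has $k\ge d/20$ degrees of freedom, and
$$
\mathbb P(\chi^2_k\le t^2n)\le e^{n/2}\,\mathbb Ee^{-\chi_k^2/(2t^2)}\le e^{n/2}t^k\le e^{-3d/4}.
$$
A union bound concludes, since $\log2<3/4$.

Let $(\bar{\mathbf X},\bar\xi)$ have the Gaussian law $\bar\nu$ on $\mathbb R^{d+n}$ with density proportional to $e^{-Q}$, where
$$
Q(\mathbf x,\xi)=\frac{x_1^2}2+\frac{|\xi|^2}2+\frac1{2\varepsilon^2}\sum_{j\ge2}\big(x_j-\langle v_j,\xi\rangle\big)^2 .
$$
Then $\bar\xi\sim\mathcal N(0,I_n)$. Let $\gamma$ be the law of $\bar{\mathbf X}$. Its covariance is $\Gamma=1\oplus(VV^T+\varepsilon^2I)$, so (V1) gives (iii).

For $(u,j)$ as in (V2), let $h_{u,j}\in\mathbb R^n$ be the covariance between $\bar\xi$ and the standardized residual of $\bar X_j$ given $\bar{\mathbf X}_u$. It has the form $(v_j-\sum_{k\in u}\beta_kv_k)/\sigma$, where $\sigma^2\le\mathbb V[\bar X_j]\le3$. Hence
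$$
K|h_{u,j}|\ge500.\tag{5}
$$
For $|u|\ge k_2$, comparing the conditional mean of $\bar\xi$ with its least-squares estimator gives
$$
\mathrm{Tr}\,\mathbb V[\bar\xi\mid\bar{\mathbf X}_u]\le\varepsilon^2\,\mathrm{Tr}[(V_u^TV_u)^{-1}]\le\eta.\tag{6}
$$

### B.2. A convex function with signed cells

Let $(U_i,\alpha_i)_i$ be a Poisson process on $\mathbb R\times\mathbb R^n$ with intensity $e^{-s}ds\otimes\mathcal N(0,I_n)$. Attach independent uniform signs $\chi_i$ to its points. Define
$$
\ell_i(\xi)=U_i+K\langle\alpha_i,\xi\rangle,\qquad M(\xi)=\max_i\ell_i(\xi),\qquad G(\xi)=M(\xi)-\tfrac12K^2|\xi|^2 .
$$
We have $\ell_i(\xi)\le U_i+|\alpha_i|^2/4+K^2|\xi|^2$, and the expected number of points with $U_i+|\alpha_i|^2/4>s$ is $2^{n/2}e^{-s}$. So, almost surely, $M$ is convex, has at most quadratic growth, and is locally a maximum of finitely many affine functions.

Let $i(\xi)$ be the maximizing index, called the *cell* of $\xi$. Ties form a Lebesgue-null set. Write $\chi(\xi)=\chi_{i(\xi)}$, and let the *margin* $m(\xi)$ be the difference between the two largest values $\ell_i(\xi)$.

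For fixed $\xi$, the points $(\ell_i(\xi)-K^2|\xi|^2/2,\ \alpha_i)$ form a Poisson process with intensity $e^{-s}ds\otimes\mathcal N(K\xi,I_n)$. Consequently, $e^{-G(\xi)}$ and $m(\xi)$ are standard exponential variables, and $\alpha_{i(\xi)}\sim\mathcal N(K\xi,I_n)$. If two points share a cell, their maximizing slopes coincide. The probability of this is at most the integral of the geometric mean of the two Gaussian densities, so
$$
\mathbb P\big(i(\xi)=i(\tilde\xi)\big)\le e^{-K^2|\xi-\tilde\xi|^2/8}.\tag{7}
$$

We claim that some realization of the signed process has both properties below. The expectations in them are over the Gaussian vectors only.

- **(F1)** $\mathbb E\big[e^{|G(\bar\xi)|/2}+m(\bar\xi)^{-1/2}\big]\le10$.
- **(F2)** For every $(u,j)$ as in (V2), if $\bar\xi,\bar\xi'$ are jointly Gaussian with standard marginals and cross-covariance $I-h_{u,j}h_{u,j}^T$, then
$$
\mathbb E\big[\chi(\bar\xi)\chi(\bar\xi')\mathbf 1_{\{i(\bar\xi)\ne i(\bar\xi')\}}\big]\le0.1 .
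$$

Averaged over the process, the quantity in (F1) is at most $\frac52\sqrt\pi<5$. Thus (F1) holds with probability at least $1/2$.

The quantity in (F2) is $R=\sum_{i\ne i'}\pi_{ii'}\chi_i\chi_{i'}$, where $\pi_{ii'}=\pi_{i'i}$ is the probability of the pair of cells $(i,i')$. Let $\pi_i$ be the Gaussian measure of cell $i$. Averaging $R^2$ over the signs gives $2\sum_{i\ne i'}\pi_{ii'}^2\le2\sum_i\pi_i^2$. By (7), applied to two independent Gaussian points, the mean of $\sum_i\pi_i^2$ is at most $(1+K^2/2)^{-n/2}$. So (F2) fails with probability at most $200\,d\,2^d(1+K^2/2)^{-n/2}$, which tends to zero.

Fix such a realization from now on. By (F1), $\mathbb P(m(\bar\xi)\le s)\le10\sqrt s$. For any random index $I$, coupled with $\bar\xi$ in any way, it follows that
$$
\mathbb E[M(\bar\xi)-\ell_I(\bar\xi)]\le\rho\quad\Longrightarrow\quad\mathbb P\big(I\ne i(\bar\xi)\big)\le11\rho^{1/3}.\tag{8}
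$$
Indeed, $I\ne i(\bar\xi)$ implies $M(\bar\xi)-\ell_I(\bar\xi)\ge m(\bar\xi)$. The probability is thus at most $10\sqrt s+\rho/s$, and we take $s=\rho^{2/3}$.

### B.3. The law of the inputs

Define
$$
\tilde G(x_1,\xi)=\max_i\{\ell_i(\xi)-b\chi_i\cos x_1\}-\tfrac12K^2|\xi|^2 ,
$$
so that $|\tilde G-G|\le b$. Let $(\mathbf X,\xi)$ have the law $\nu$ with density proportional to $e^{-Q-\tau\tilde G}$, and let $\mu$ be the law of $\mathbf X$.

*Relative entropy.* Let $G_0$ be the centered version of $\tilde G(\bar X_1,\bar\xi)$. By (F1) and Jensen's inequality, $\mathbb Ee^{|G_0|/2}\le100e$. Using $e^x\le1+x+x^2e^{|x|}/2$ and $x^2\le32e^{|x|/4}$, we obtain
$$
0\le\Lambda(s):=\log\mathbb Ee^{-sG_0}\le5000s^2\qquad\text{for }0\le s\le1/4.
$$
Thus $\nu$ is well defined, and
$$
\mathrm{KL}(\bar\nu\|\nu)=\Lambda(\tau)\le5000\tau^2 .\tag{9}
$$
Jensen's inequality also gives $\mathrm{KL}(\nu\|\bar\nu)\le\Lambda(2\tau)-2\Lambda(\tau)\le H$. Taking marginals proves (i).

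*Convexity.* Since $b\le K^2$, each function
$$
K^2Q(\mathbf x,\xi)+\ell_i(\xi)-b\chi_i\cos x_1-\tfrac12K^2|\xi|^2
$$
is convex, and so is their maximum $K^2Q+\tilde G$. Let $Q_0(\mathbf x)=\min_\xi Q(\mathbf x,\xi)=\frac12\mathbf x^T\Gamma^{-1}\mathbf x$. The quadratic form $Q-Q_0$ is non-negative, hence convex. Therefore
$$
Q+\tau\tilde G-(1-\tau K^2)Q_0=\tau(K^2Q+\tilde G)+(1-\tau K^2)(Q-Q_0)
$$
is convex. Marginals of log-concave functions are log-concave, by Prékopa's theorem (see [17]). Integrating over $\xi$ proves (ii), because $\tau K^2\le\sqrt H/2$.

*Shapley effects.* Given $\xi$, the input $X_1$ is independent of the other inputs. Its conditional density is proportional to
$$
e^{-y^2/2+a\,\omega_\xi(y)},\qquad\omega_\xi(y):=\big(G(\xi)-\tilde G(y,\xi)\big)/b.\tag{10}
$$
The function $\omega_\xi$ is even and $|\omega_\xi|\le1$. If $m(\xi)>2b$, then $\omega_\xi(y)=\chi(\xi)\cos y$. The conditional density is within a factor $e^{2a}$ of the standard normal one, so
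$$
1/2\le\Sigma=\mathbb V[X_1]\le2.\tag{11}
$$
By evenness, $\mathbb E[X_1\mid\mathbf X_u]=0$ whenever $1\notin u$. Hence $Sh_1=1$ and $Sh_j=0$ for $j\ge2$. By (2), $DS_j=0$ for $j\ge2$.

### B.4. The dependency model usually preserves the cell

Fix $j\ge2$. Call $\mathbf w$ *favorable* if $j$ is among its first $k_1$ positions and $1$ is not among its first $k_2$ positions. Fix a favorable $\mathbf w$. Let $u$ and $u_1$ be the sets of predecessors of $j$ and of $1$, respectively.

Generate $(\mathbf X,\xi)\sim\nu$ and $(\bar{\mathbf X},\bar\xi)\sim\bar\nu$ from the same $d+n$ innovations. Use the order $\mathbf w$ for the inputs, followed by the factor coordinates. The first $d$ steps for $\nu$ are exactly the DM (3) of $\mu$. Set $\zeta=\mathbb E[\bar\xi\mid\mathbf Z_{u_1}]$. We show that
$$
\mathbb P\big(m(\xi)>2b\ \text{ and }\ i(\xi)=i(\bar\xi)=i(\zeta)\big)\ge0.99.\tag{12}
$$

Firstly, (9) and Pinsker's inequality give $\mathbb P(m(\xi)\le2b)\le10\sqrt{2b}+50\tau$.

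Secondly, the potential of $\nu$ is $\Phi=\max_i\Phi_i$, where $\Phi_i$ is obtained by keeping only the $i$-th term in $\tilde G$. Each $\Phi_i$ is smooth, and it is convex by B.3. Write $A=(\mathbf X,\xi)$ and $B=(\bar{\mathbf X},\bar\xi)$, and let $I$ be the maximizing index at $A$. Almost surely $\nabla\Phi(A)=\nabla\Phi_I(A)$, so
$$
\Phi(A)+\langle\nabla\Phi(A),B-A\rangle\le\Phi_I(B).
$$
Lemma 2 and (9) now give
$$
\tau\,\mathbb E[M(\bar\xi)-\ell_I(\bar\xi)-2b]\le\mathbb E[\Phi(B)-\Phi_I(B)]\le5000\tau^2 .
$$
By (8), $\mathbb P(I\ne i(\bar\xi))\le11(5000\tau+2b)^{1/3}$. Moreover, $I=i(\xi)$ whenever $m(\xi)>2b$.

Thirdly, let $D$ be the covariance of $\bar\xi-\zeta$. Then $\mathrm{Tr}\,D\le\eta$ by (6), and $\mathbb E[\bar\xi-\zeta\mid\bar\xi]=D\bar\xi$. Conditioning on $\zeta$, and then using convexity and Gaussian integration by parts, yields
$$
\begin{aligned}
\mathbb E[M(\bar\xi)-\ell_{i(\zeta)}(\bar\xi)]
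&=\mathbb E[M(\bar\xi)-M(\zeta)]\\
&\le\mathbb E\langle\nabla M(\bar\xi),D\bar\xi\rangle\\
&=K^2\,\mathrm{Tr}\,D+\mathbb E\big[G(\bar\xi)(\bar\xi^TD\bar\xi-\mathrm{Tr}\,D)\big].
\end{aligned}
$$
By (F1), $\mathbb EG(\bar\xi)^2\le80$. Also $\mathbb V[\bar\xi^TD\bar\xi]=2\,\mathrm{Tr}(D^2)\le2\eta^2$. The last line is therefore at most $(K^2+13)\eta$, and (8) applies with the index $i(\zeta)$.

Adding the three error probabilities and using (4) proves (12).

### B.5. Resampling one innovation often changes the sign

A prime denotes a quantity computed after replacing $Z_j$ by $Z_j'$. The Gaussian DM is linear, so $\bar\xi'-\bar\xi=h_{u,j}(Z_j'-Z_j)$. The pair $(\bar\xi,\bar\xi')$ has the law described in (F2).

Let $\xi^*=(\bar\xi+\bar\xi')/2$. If $i(\bar\xi)=i(\bar\xi')$, then $M(\xi^*)\ge\frac12(M(\bar\xi)+M(\bar\xi'))$, and thus
$$
\frac{K^2}{8}|\bar\xi-\bar\xi'|^2\le|G(\xi^*)|+\tfrac12|G(\bar\xi)|+\tfrac12|G(\bar\xi')|.\tag{13}
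$$
The point $\xi^*$ is obtained by replacing $Z_j$ with a $\mathcal N(0,1/2)$ variable. Its density is therefore at most $\sqrt2$ times that of $\bar\xi$. By (F1), $\mathbb E|G(\bar\xi)|\le2\log10$, so the right-hand side of (13) has mean at most $12$.

If $|Z_j-Z_j'|>0.1$, the left-hand side exceeds $312$ by (5). Markov's inequality gives
$$
\mathbb P\big(i(\bar\xi)=i(\bar\xi')\big)\le\mathbb P(|Z_j-Z_j'|\le0.1)+\tfrac{12}{312}\le0.1 .
$$
Together with (F2), this shows that
$$
\mathbb E|\chi(\bar\xi)-\chi(\bar\xi')|=1-\mathbb E[\chi(\bar\xi)\chi(\bar\xi')]\ge0.8.\tag{14}
$$

### B.6. The sign is transmitted to the output

For $N\sim\mathcal N(0,1)$, put $\theta_0=\mathbb E\cos N$ and $\theta_1=\mathbb V[\cos N]=\frac12(1-e^{-1})^2>\frac16$. Define
$$
\vartheta(\xi)=\frac{\mathbb E[\cos X_1\mid\xi]-\theta_0}{\theta_1a},\qquad\Theta=\mathbb E[\vartheta(\xi)\mid\mathbf Z_{u_1}].
$$
Regard the mean of $\cos y$ under (10) as a function of $a$, with $\omega_\xi$ fixed. Its first derivative is the covariance of $\cos$ and $\omega_\xi$, which is at most one in absolute value. Its second derivative is a third joint cumulant, at most two in absolute value. Hence $|\vartheta|\le6$ everywhere, and $|\vartheta(\xi)-\chi(\xi)|\le6a$ when $m(\xi)>2b$.

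Since $\chi(\zeta)$ is a function of $\mathbf Z_{u_1}$, (12) gives
$$
\mathbb E|\Theta-\chi(\bar\xi)|\le\mathbb E|\vartheta(\xi)-\chi(\zeta)|+\mathbb E|\chi(\zeta)-\chi(\bar\xi)|\le6a+0.07+0.02\le0.1 .
$$
The same bound holds for the primed quantities. By (14), $\mathbb E|\Theta-\Theta'|\ge0.6$.

The vectors $\mathbf Z_{u_1}$ and $\mathbf X_{u_1}$ generate the same $\sigma$-field, and $X_1$ is independent of $\mathbf X_{u_1}$ given $\xi$. Therefore $\mathbb E[\cos X_1\mid\mathbf Z_{u_1}]=\theta_0+\theta_1a\Theta$, and
$$
\mathbb E[\cos X_1-\cos X_1'\mid\mathbf Z_{u_1},Z_j']=\theta_1a(\Theta-\Theta').
$$
The cosine is 1-Lipschitz, so $\mathbb E|X_1-X_1'|\ge a/10$. Using (11), every favorable $\mathbf w$ satisfies
$$
\frac{\sigma^{tot}_{\mathbf w,j}}\Sigma=\frac{\mathbb E(X_1-X_1')^2}{2\Sigma}\ge\frac{a^2}{400}.
$$

### B.7. Averaging over a symmetric family

Choose $\mathbf w$ uniformly in $\mathcal P$. Its first $k_2$ positions contain $j$ but not $1$ with probability $k_2(d-k_2)/(d(d-1))$. The position of $j$ lies in $(k_1,k_2]$ with probability $(k_2-k_1)/d$. The fraction of favorable permutations is thus at least
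$$
\frac{k_2(d-k_2)}{d(d-1)}-\frac{k_2-k_1}{d}.
$$
This tends to $0.1475$, so it exceeds $1/8$ for large $d$. Hence $DS_{T_j}\ge cH$ for all $j\ge2$, with $c=\tau_0^2b^2/3200$.

Finally, the ANOVA decomposition gives $\sigma^{fo}_{\mathbf w,1}+\sigma^{tot}_{\mathbf w,2}\le\Sigma$ for every $\mathbf w$. So $Sh_1-DS_1=1-DS_1\ge DS_{T_2}\ge cH$, which completes (iv). $\square$

## Appendix C. Proof of Lemma 1

Write $X_j=P(j\delta)$, where $P(s)=\sum_kW_ks^{k-1}$. Fix $\mathbf w$, and let $W_k^\delta$ be the divided difference of $P$ at $w_1\delta,\dots,w_k\delta$. It is a linear combination of $X_{w_1},\dots,X_{w_k}$ with a non-zero last coefficient. So the innovations of $(X_{w_1},\dots,X_{w_d})$ and of $\mathbf W^\delta$ agree up to deterministic signs, which affect none of the indices.

Moreover, $\mathbf W^\delta=(I+O(\delta))\mathbf W$ with a deterministic matrix. Its law therefore converges to that of $\mathbf W$ in total variation. We use the following result of [12]: if absolutely continuous laws on $\mathbb R^d$ converge in total variation, the increasing triangular maps from the standard Gaussian law onto them converge in probability to the map onto the limit.

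It follows that the ER of $\beta^T\mathbf W$ in the innovations of $\mathbf W^\delta$ converges in probability to its ER in the innovations of $\mathbf W$. All these ERs have the same square-integrable law, so the convergence also holds in $L^2$.

The first-order and total variances therefore converge. So do the increments in explained variance obtained by revealing the innovations one at a time, and these increments sum to $\Sigma$. Since the position of $j$ is uniform in a symmetric family, averaging gives the three stated limits. $\square$
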